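# A Short Convergence Proof for the Mayne–Polak Algorithm for Infinite Dimensional Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayne and Polak proposed a stabilized Newton method, operating on a variable mesh, for solving infinite dimensional inequalities. A short, self-contained proof is given that its bounded infinite sequences converge quadratically to a feasible point. The smoothness, regularity and nondegeneracy assumptions are weaker than the original ones. Mesh refinements must be retained, or the mesh width must otherwise tend to zero; an example shows that the theorem is false without this proviso.

## 1. Introduction

A design specification which must hold over a range of times or frequencies leads to the problem of finding $z\in\mathbb R^n$ such that

$$g^j(z)\le 0,\quad j=1,\dots,p, \tag{1}$$

$$\phi^j(z,\alpha)\le 0\quad\text{for all }\alpha\in A=[\alpha_0,\alpha_c],\quad j=1,\dots,m. \tag{2}$$

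Mayne and Polak [1] linearize (2) at its local maximizers on a mesh and take a Newton step. If that step is too long, they use the first order method of Gonzaga, Polak and Trahan [2], following the stabilization scheme of [3]. Their final result [1, Theorem 4.2] states that a bounded infinite sequence of iterates is eventually produced by Newton steps alone, and converges quadratically to a solution.

The proof in [1] follows each maximizer by the implicit function theorem and reduces (2) to a finite system. It then matches mesh maximizers with exact ones, estimates a second order correction, and analyzes a perturbed Newton method by inverting submatrices of the Jacobian. Convergence of the first order method is quoted from [2]. A reduction by implicit functions also underlies more recent quadratically convergent methods [4].

None of these steps is needed. Let $\psi$ be the largest constraint value and $v$ the Newton step at $z$. Under the assumptions of §2, near a feasible point and on a sufficiently fine mesh, we show directly that

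$$\|v\|\le C\max\{\psi(z),0\},\qquad \psi(z+v)\le C\|v\|^2. \tag{3}$$

The first inequality holds because a small multiple of one fixed vector satisfies every linearized constraint. The second comes from comparing a single maximizer at $z+v$ with a single mesh maximizer at $z$. The same argument covers exact and mesh maximizers, and all $p$ and $m$. The global part needs only one accumulation point, so no convergence theorem for the first order method has to be quoted.

Several ingredients are classical. Newton's method for inequalities is due to Pshenichnyi [5] and Robinson [6]; an analysis by error bounds is given by Burke and Ferris [7]. These methods linearize all the constraints, and so do not face the difficulty in the second part of (3). The convex combination used for the first part is Robinson's device [8]. Discretization errors of second order in the mesh width are studied by Still [9]. The approximation of maximizers by left local mesh maximizers comes from [2], and the division of the final proof into two cases from [1,3].

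One qualification is necessary. As printed, the algorithm of [1] discards the refined mesh when it rejects a Newton step, and read in that way the theorem is false. We prove it when refinements are retained. For the printed form we prove that the conclusion holds exactly when the mesh width tends to zero.

The local analysis is given in §2 and the main theorem in §3. The Appendix contains the counterexample.

## 2. A Locally Convergent Algorithm

Let $T$ be the disjoint union of $m$ copies of $A$ and $p$ isolated points, so that (1) and (2) become $\phi(z,t)\le0$, $t\in T$. Each point of $T$ is an *interior point*, an *end point* or an *isolated point*. At isolated points, derivatives in $\alpha$ are taken to be zero. Write $a_+=\max\{a,0\}$ and

$$\psi(z)=\max_{t\in T}\phi(z,t),\qquad T^*(z)=\{t\mid\phi(z,t)=\psi(z)\},\qquad F=\{z\mid\psi(z)\le0\}.$$

For a positive integer $q$, let $h=h_q=(\alpha_c-\alpha_0)/q$. The mesh $T_q$ consists of the isolated points and the points $\alpha_0,\alpha_0+h,\dots,\alpha_c$ of each interval. Let $\psi_q(z)=\max_{t\in T_q}\phi(z,t)$. A point $t\in T_q$ is *$\varepsilon$-active* if

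$$\phi(z,t)\ge\psi_q(z)_+-\varepsilon .$$

List the $\varepsilon$-active points of each component of $T$ from left to right. The set $\tilde T_{q,\varepsilon}(z)$ of *left local maximizers* consists of those at which $\phi(z,\cdot)$ is larger than at the predecessor and no smaller than at the successor. A missing neighbor imposes no condition.

We also allow $q=\infty$. Then $h=0$, $T_q=T$, and $\tilde T_{q,\varepsilon}(z)$ is the set of $\varepsilon$-active local maximizers of $\phi(z,\cdot)$. Statements about large $q$ include this case.

Fix $\varepsilon_0,\bar c>0$. The Newton step $v_q(z)$ is the solution of least norm, if there is a solution, of

$$\ell_t(v):=[\phi+s\phi_\alpha]+[\phi_z+s\phi_{\alpha z}]\,v\le0,\qquad t\in\tilde T_{q,\varepsilon_0}(z), \tag{4}$$

with all functions evaluated at $(z,t)$. In [1, (42)] the shift $s=s_q(z,t)$ is a truncation of $-\phi_\alpha/\phi_{\alpha\alpha}$. We permit any shift which shares two of its properties:

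$$|s|\le2h;\qquad s=0\ \text{ if } t=\alpha_0,\ \phi_\alpha<0\ \text{ or if } t=\alpha_c,\ \phi_\alpha>0. \tag{5}$$

We call $q$ *admissible* at $z$ if $v_q(z)$ exists and

$$h_q\le\kappa\|v_q(z)\|,\qquad \kappa=(\alpha_c-\alpha_0)/\bar c. \tag{6}$$

For finite $q$ this is the rule $q\ge\bar c/\|v_q(z)\|$ of [1].

**Algorithm 1.**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Choose $q_i$ admissible at $z_i$ and let $v_i=v_{q_i}(z_i)$. Stop if $v_i=0$.

*Step 2:* Set $z_{i+1}=z_i+v_i$, increase $i$ by one and return to Step 1. □

The following assumptions are in force throughout.

**Assumption 1.** The functions $g^j$ and $\phi^j$ are twice continuously differentiable.

**Assumption 2.** If $\psi(z)\ge0$, then $T^*(z)$ is finite, and some $d\in\mathbb R^n$ satisfies $\phi_z(z,t)d<0$ for all $t\in T^*(z)$.

**Assumption 3.** If $\psi(z)=0$ and $t\in T^*(z)$, then $\phi_{\alpha\alpha}(z,t)\ne0$ when $t$ is an interior point, and $\phi_\alpha(z,t)\neq0$ when $t$ is an end point.

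These follow from Assumptions 1–4 of [1]. Those require three derivatives, and impose finiteness, nondegeneracy and linear independence of the gradients on all $\varepsilon_0$-active local maximizers. Linear independence allows us to solve $\phi_z(z,t)d=-1$, $t\in T^*(z)$. (We read the set $\bar F^c$ in [1, Assumption 4] as $\{\psi\ge0\}$, since that assumption is applied there at points with $\psi=0$.)

By uniform continuity, $\psi_q\to\psi$ uniformly on bounded sets as $q\to\infty$. We need three further elementary facts.

**Lemma 2.1.** For each bounded $Z\subset\mathbb R^n$ there is an $L$ such that, for all $z\in Z$, all $q$ and all $t\in\tilde T_{q,\varepsilon_0}(z)$:

(i) $|\phi_\alpha(z,t)|\le Lh$ if $t$ is an interior point;

(ii) $|\ell_t(v)-\phi(z,t)-\phi_z(z,t)v|\le Lh(h+\|v\|)$ for all $v$.

*Proof.* The case $q=\infty$ is immediate. Let $q$ be finite, and let $c$ bound the second derivatives of $\phi$ on $Z\times T$. A mesh point adjacent to $t$ is either its neighbor in the list or is not $\varepsilon_0$-active. In both cases $\phi(z,\cdot)$ is no larger there than at $t$.

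By Taylor's formula, $\phi_\alpha(z,t)\le ch$ unless $t=\alpha_c$, and $\phi_\alpha(z,t)\ge-ch$ unless $t=\alpha_0$. This proves (i). With (5), it also shows that either $|\phi_\alpha(z,t)|\le ch$ or $s=0$. Hence (ii) holds with $L=2c$. □

**Lemma 2.2.** Let $z_i\to z^*$, $q_i\to\infty$, $\psi(z^*)\ge0$, $t^*\in T^*(z^*)$ and $\varepsilon>0$. Then there are points $t_i\in\tilde T_{q_i,\varepsilon}(z_i)$, defined for large $i$, with $t_i\to t^*$.

*Proof.* Choose a compact connected neighborhood $I$ of $t^*$ in $T$ containing no other point of $T^*(z^*)$. Let $t_i$ be the leftmost maximizer of $\phi(z_i,\cdot)$ on $I\cap T_{q_i}$. Every accumulation point of $\{t_i\}$ maximizes $\phi(z^*,\cdot)$ on $I$, so $t_i\to t^*$.

Since $\psi_{q_i}(z_i)_+\to\phi(z^*,t^*)$, there is a fixed neighborhood of $t^*$, contained in $I$, whose mesh points are all $\varepsilon$-active for large $i$. Eventually it contains $t_i$ in its interior, together with the mesh points adjacent to $t_i$. Then $t_i\in\tilde T_{q_i,\varepsilon}(z_i)$. □

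**Lemma 2.3.** For each $z^*$ there are $d\in\mathbb R^n$ and $\sigma>0$ such that, for all $z$ near $z^*$ and all $t\in T$,

$$\phi(z,t)+\phi_z(z,t)d+\tfrac12\|d\|^2\le\psi(z^*)_+-2\sigma. \tag{7}$$

*Proof.* By compactness it suffices to make the left side less than $\psi(z^*)_+$ at $z=z^*$, for every $t$. If $\psi(z^*)<0$, take $d=0$. Otherwise Assumption 2 gives a vector $d_0$, an open set $W\supset T^*(z^*)$ and an $\eta>0$ such that $\phi_z(z^*,\cdot)d_0\le-\eta$ on $W$ and $\phi(z^*,\cdot)\le\psi(z^*)-\eta$ off $W$. Any sufficiently small positive multiple of $d_0$ serves as $d$. □

We can now prove (3).

**Proposition 2.1.** Let $z^*\in F$. There are $C>0$, an integer $q^*$ and a neighborhood $U$ of $z^*$ such that $v=v_q(z)$ exists for all $z\in U$ and $q\ge q^*$. If, in addition, $q$ is admissible at $z$, then

(a) $\|v\|\le C\psi(z)_+$;

(b) $\psi(z+v)\le C\|v\|^2$.

*Proof.* (a) Take $d$ and $\sigma$ from Lemma 2.3. For $z$ near $z^*$, $t\in T$ and $\tau\in[0,1]$,

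$$\phi+\tau\phi_zd=(1-\tau)\phi+\tau(\phi+\phi_zd)\le\psi(z)_+-2\sigma\tau .$$

If $q$ is so large that $Lh\|d\|\le\sigma$, Lemma 2.1(ii) gives

$$\ell_t(\tau d)\le\psi(z)_++Lh^2-\sigma\tau$$

for every constraint in (4). Put $\tau=(\psi(z)_++Lh^2)/\sigma$, which is at most $1$ for $z$ near $z^*$ and $q$ large. Then $\tau d$ satisfies (4), so $v$ exists and

$$\|v\|\le(\|d\|/\sigma)\,(\psi(z)_++Lh^2).$$

If $q$ is admissible, then $h^2\le\kappa h\|v\|$. For large $q$ the term in $h^2$ therefore contributes at most $\|v\|/2$, and (a) follows.

(b) If no choice of $C$, $q^*$ and $U$ works, there are $z_i\to z^*$ and admissible $q_i\to\infty$ such that

$$\psi(z_i')>i\|v_i\|^2,\qquad\text{where } v_i=v_{q_i}(z_i),\quad z_i'=z_i+v_i. \tag{8}$$

By (a), $v_i\to0$. Hence $z_i'\to z^*$ and $\psi(z^*)=0$. Choose $u_i\in T^*(z_i')$ and pass to a subsequence on which $u_i\to t^*\in T^*(z^*)$. Lemma 2.2 gives $t_i\in\tilde T_{q_i,\varepsilon_0}(z_i)$ with $t_i\to t^*$. By Taylor's formula, Lemma 2.1(ii) and (6),

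$$\phi(z_i',t_i)=\ell_{t_i}(v_i)+O(\|v_i\|^2),\qquad \ell_{t_i}(v_i)\le0 .$$

To contradict (8), it remains to show that

$$\phi(z_i',u_i)-\phi(z_i',t_i)=O(\|v_i\|^2). \tag{9}$$

By maximality of $u_i$, and by Lemma 2.1(i) and (6),

$$\phi_\alpha(z_i',u_i)=0\ \text{ if $u_i$ is interior},\qquad \phi_\alpha(z_i',t_i)=O(\|v_i\|)\ \text{ if $t_i$ is interior}. \tag{10}$$

If $t^*$ is an end point, then $\phi_\alpha(z^*,t^*)\ne0$, so (10) forces $u_i=t_i=t^*$ for large $i$. The same equalities hold if $t^*$ is isolated. In both cases (9) is trivial.

If $t^*$ is interior, then $\phi_{\alpha\alpha}(z^*,t^*)\neq0$, so (10) and the mean value theorem give $t_i-u_i=O(\|v_i\|)$. Expanding $\phi(z_i',\cdot)$ about its stationary point $u_i$ gives (9). □

Let $B(z,r)$ denote the closed ball with center $z$ and radius $r$.

**Theorem 2.1.** Suppose that Assumptions 1–3 hold, and let $z^*\in F$ and $\gamma\in(0,1)$. There are $M>0$, $r\ge\bar r>0$ and an integer $q^*$ with the following properties. If $z\in B(z^*,r)$ and $q\ge q^*$, then $v=v_q(z)$ exists. If $q$ is also admissible at $z$, then:

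(i) $\|v\|\le M\|z-z^*\|$ and $M\|v\|\le\gamma$;

(ii) $v_{q'}(z+v)$ exists for all $q'\ge q^*$, and has norm at most $M\|v\|^2$ when $q'$ is admissible at $z+v$.

If Algorithm 1 is run with $z_0\in B(z^*,\bar r)$ and all $q_i\ge q^*$, then:

(iii) every iterate lies in $B(z^*,r)$;

(iv) if $\{z_i\}$ is infinite, it converges to a point $\tilde z$ with $\psi(\tilde z)=0$, and $\|z_{i+1}-\tilde z\|\le6M\|z_i-\tilde z\|^2$ for large $i$.

*Proof.* Take $C$, $q^*$ and $U$ from Proposition 2.1. Let $L'$ be a Lipschitz constant for $\psi$ on a ball $B(z^*,\rho)\subset U$, and put

$$M=\max\{CL',C^2\},\qquad r=\min\Big\{\frac{\rho}{1+M},\frac{\gamma}{M^2}\Big\},\qquad \bar r=\frac{r}{1+M/(1-\gamma)} .$$

Part (a) of the proposition gives (i). Hence $z+v\in U$, and (a) and (b) together give (ii).

While the iterates remain in $B(z^*,r)$, (i) and (ii) show that each step is at most $\gamma$ times as long as the previous one. Thus $\|z_{i+1}-z^*\|\le\bar r+\|v_0\|/(1-\gamma)\le r$, and (iii) follows by induction.

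An infinite sequence therefore has a limit $\tilde z$. Its steps are nonzero, so (a) and (b) give $0<\psi(z_{i+1})\le C\|v_i\|^2$, whence $\psi(\tilde z)=0$. Once $M\|v_i\|\le1/3$, summing the later steps gives

$$\|z_{i+1}-\tilde z\|\le\tfrac32M\|v_i\|^2\le\tfrac12\|v_i\|.$$

Hence $\|v_i\|\le2\|z_i-\tilde z\|$, and (iv) follows. □

The case $q=\infty$ is [1, Theorem 2.1], with the misprint $\gamma\|z-z^*\|$ in its part (i) corrected to $M\|z-z^*\|$, as in [1, Proposition A1]. The case of finite $q$ is [1, Theorem 4.1], all four parts being understood for meshes $q\ge q^*$.

## 3. A Stabilized, Implementable Algorithm

The first order search direction $w_{q,\varepsilon}(z)$ is the minimizer in

$$\theta_{q,\varepsilon}(z)=\min_w\Big\{\tfrac12\|w\|^2+\max_{t\in\tilde T_{q,\varepsilon}(z)}\phi_z(z,t)w\Big\}. \tag{11}$$

If $\psi_q(z)\ge0$, the index set contains a mesh maximizer. When the set is empty, any convention for $\theta$ and $w$ may be used.

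The next algorithm is Algorithm 3 of [1], written with a running counter $q$. We have restored the mesh subscripts in the index sets of (4) and (11), and the factor $\lambda$ in (12).

**Algorithm 2.**

*Data:* $z_0\in\mathbb R^n$; $\gamma,\beta\in(0,1)$; $\delta\in(0,1]$; $k\ge1$; $\bar c,\varepsilon_0,\Lambda,\mu,\nu>0$; a positive integer $q_{-1}$.

*Step 0:* Set $i=j=0$ and $q=q_{-1}$.

*Step 1:* Set $\varepsilon=\varepsilon_0$.

*Step 2:* Increase $q$ by one, and keep doing so until $q$ is admissible at $z_i$ or $v_q(z_i)$ fails to exist. If $v_{q'}(z_i)$ exists for $q_{i-1}\le q'\le q$ and $\|v_q(z_i)\|\le k\gamma^j$, then set $q_i=q$ and $z_{i+1}=z_i+v_q(z_i)$, increase $i$ and $j$ by one, and go to Step 1.

*Step 3:* Increase $q$, if necessary, until no two adjacent mesh points are $0$-active.

*Step 4:* If $\theta_{q,\varepsilon}(z_i)\le-\delta\varepsilon$, go to Step 5. Otherwise, if $\varepsilon\le\mu/(2q)$ and $\psi_q(z_i)_+\le\nu/(2q)$, increase $q$ by one and go to Step 1. In the remaining case, halve $\varepsilon$ and go to Step 2.

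*Step 5:* Set $q_i=q$, $e_i=\varepsilon$ and $w_i=w_{q,\varepsilon}(z_i)$. Let $\lambda_i$ be the largest $\lambda\in\{\Lambda,\beta\Lambda,\beta^2\Lambda,\dots\}$ with

$$\psi_{q_i}(z_i+\lambda w_i)-\psi_{q_i}(z_i)\le-\lambda\delta e_i/2. \tag{12}$$

Set $z_{i+1}=z_i+\lambda_iw_i$, increase $i$ by one and go to Step 1. □

Every iteration passes through Step 2, so $q_i\to\infty$ along any infinite sequence. In [1] the searches in Steps 2 and 3 are printed as starting from $q_{i-1}+1$ and $q_{i-1}$, respectively, rather than from the current $q$. We call this the *restarting form*. In it, $\{q_i\}$ may be bounded.

Call iteration $i$ a *Newton iteration* if it ends in Step 2, and a *first order iteration* if it ends in Step 5. Let $j_i$ be the number of Newton iterations preceding it. For an infinite sequence generated by either form, $\{q_i\}$ is nondecreasing and the following hold.

**(P1)** In a Newton iteration, $q_i$ is admissible at $z_i$, and the step $v_i=v_{q_i}(z_i)$ satisfies $0<\|v_i\|\le k\gamma^{j_i}$.

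**(P2)** Suppose that $v_q(z_i)$ exists for all $q\ge q_{i-1}$, and has norm at most $k\gamma^{j_i}$ whenever such a $q$ is admissible. Then iteration $i$ is a Newton iteration.

**(P3)** In a first order iteration, $e_i\in\{\varepsilon_0,\varepsilon_0/2,\dots\}$ and $\theta_{q_i,e_i}(z_i)\le-\delta e_i$. Unless $e_i=\varepsilon_0$, we also have $\theta_{q,2e_i}(z_i)>-2\delta e_i$ for some $q\ge q_{i-1}$.

These properties and the step length rule are all that we use. In particular, the tests by which Steps 3 and 4 refine the mesh play no part.

**Lemma 3.1.** Suppose that $q_i\to\infty$, and that $z_i\to z^*$ and $\lambda_ie_i\to0$ along an infinite set of first order iterations. Then $z^*\in F$.

*Proof.* Restrict $i$ to this set and suppose that $\psi(z^*)>0$. Take $d$ and $\sigma$ from Lemma 2.3. For large $i$ and all $q\ge q_{i-1}$, we have $\psi_q(z_i)>\max\{0,\psi(z^*)-\sigma\}$. Every $\varepsilon$-active point $t$ then satisfies $\phi(z_i,t)\ge\psi(z^*)-\sigma-\varepsilon$. Putting $w=d$ in (11) and using (7), we obtain

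$$\theta_{q,\varepsilon}(z_i)\le\varepsilon-\sigma\qquad\text{for all }\varepsilon>0 .$$

By (P3), either $e_i=\varepsilon_0$ or $e_i>\sigma/4$. Passing to a subsequence, we may assume that $e_i$ equals a constant $\varepsilon>0$, so that $\lambda_i\to0$.

Again by (P3),

$$\tfrac12\|w_i\|^2+\phi_z(z_i,t)w_i\le-\delta\varepsilon\qquad\text{for all }t\in\tilde T_{q_i,\varepsilon}(z_i).$$

Thus $\{w_i\}$ is bounded, and we may assume that $w_i\to w$. Lemma 2.2 now gives

$$\phi_z(z^*,t^*)w\le-\delta\varepsilon\qquad\text{for all }t^*\in T^*(z^*). \tag{13}$$

For large $i$, the step length $\tau_i=\lambda_i/\beta$ fails (12). Let $u_i$ maximize $\phi(z_i+\tau_iw_i,\cdot)$ on $T_{q_i}$. Since $\phi(z_i,u_i)\le\psi_{q_i}(z_i)$,

$$\frac{\phi(z_i+\tau_iw_i,u_i)-\phi(z_i,u_i)}{\tau_i}>-\frac{\delta\varepsilon}2 .$$

Any accumulation point $t^*$ of $\{u_i\}$ lies in $T^*(z^*)$ and, by the mean value theorem, satisfies $\phi_z(z^*,t^*)w\ge-\delta\varepsilon/2$. This contradicts (13). □

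We come to the main result.

**Theorem 3.1.** Suppose that Assumptions 1–3 hold, and let $\{z_i\}$ be a bounded infinite sequence generated by Algorithm 2. Then there is an $N$ such that $z_{i+1}=z_i+v_{q_i}(z_i)$ for all $i\ge N$. The sequence converges to a point $z^*\in F$, and

$$\|z_{i+1}-z^*\|=O(\|z_i-z^*\|^2).$$

For a bounded infinite sequence generated by the restarting form, the same conclusion holds if and only if $q_i\to\infty$.

*Proof.* Each Newton iteration has $q_i>q_{i-1}$, so the conclusion implies $q_i\to\infty$. It therefore suffices to prove the conclusion, for either form, when $q_i\to\infty$.

(a) *There are infinitely many Newton iterations.* Suppose not. Then $j_i$ is eventually constant. By (12) and the uniform convergence of $\psi_q$ on bounded sets,

$$\psi(z_{i+1})-\psi(z_i)\le-\lambda_i\delta e_i/2+o(1).$$

Since $\{\psi(z_i)\}$ is bounded, $\liminf\lambda_ie_i=0$. By Lemma 3.1, some subsequence converges to a point $z^*\in F$. Far along this subsequence, Theorem 2.1 shows that $v_q(z_i)$ exists for all $q\ge q_{i-1}$, and that for admissible $q$ its norm is at most $M\|z_i-z^*\|\le k\gamma^{j_i}$. By (P2) these iterations are Newton iterations, a contradiction.

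(b) *Eventually all iterations are Newton iterations.* By (a) and (P1), there is a subsequence of Newton iterations along which $z_i\to z^*$, say, and $v_i\to0$. If $\psi(z^*)>0$, Lemma 2.2 gives points $t_i\to t^*\in T^*(z^*)$ with $\ell_{t_i}(v_i)\le0$. Passing to the limit by Lemma 2.1(ii) gives $\psi(z^*)\le0$, a contradiction. Hence $z^*\in F$.

Apply Theorem 2.1 at $z^*$, and choose a Newton iteration $N$ with $z_N\in B(z^*,\bar r)$ and $q_N\ge q^*$. Suppose that iterations $N,\dots,i$ are Newton iterations. By (iii), $z_i\in B(z^*,r)$. By (i) and (ii), $v_q(z_{i+1})$ exists for all $q\ge q_i$, and for admissible $q$

$$\|v_q(z_{i+1})\|\le M\|v_i\|^2\le\gamma\|v_i\|\le k\gamma^{j_i+1}=k\gamma^{j_{i+1}} .$$

By (P2), iteration $i+1$ is a Newton iteration.

Thus $z_N,z_{N+1},\dots$ is generated by Algorithm 1, and it converges quadratically by Theorem 2.1(iv). Its limit must be the accumulation point $z^*$. □

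With $q_i\equiv\infty$ the same proof applies to the conceptual algorithm of [1, Theorem 3.1]. That algorithm uses all $\varepsilon$-active points in (11). This makes no difference, because Lemma 3.1 needs only an index set which consists of $\varepsilon$-active points and contains $\tilde T_{q,\varepsilon}(z)$.

## 4. Conclusion

Under Assumptions 1–3, and provided that the mesh width tends to zero, the convergence theorem of Mayne and Polak follows from the two inequalities (3) and one line search argument. The proof also shows which features of the method matter. A common descent direction can replace linear independence, and nondegeneracy is needed only at the active points where $\psi=0$. Since $s=0$ satisfies (5), the second order correction may be omitted from (4). The quadratic rate is then obtained without evaluating any second derivative.

## Appendix

This example is not used above. It shows that the condition $q_i\to\infty$ cannot be dropped for the restarting form.

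**Proposition A1.** There is a feasible problem, satisfying the assumptions of [1], for which the restarting form generates a bounded infinite sequence with no feasible accumulation point.

*Proof.* Let $n=m=1$, $p=0$, $A=[-1,2]$ and

$$\phi(z,\alpha)=z+10-(2+\sin z)\alpha^2 .$$

For every $z$, the only local maximizer is $\alpha=0$, where $\phi_z=1$ and $\phi_{\alpha\alpha}<0$. Hence the assumptions of [1] hold. (The inequality $\phi_{\alpha\alpha}>0$ in [1, Assumption 3] is a misprint, being impossible at an interior maximizer.) The feasible set is $F=(-\infty,-10]$.

Take $z_0=q_{-1}=k=\bar c=\Lambda=\nu=1$. We show by induction that $z_i\in(0,1]$ and $q_{i-1}=1$ for all $i$.

Step 2 tries the mesh $T_2=\{-1,\frac12,2\}$. Its only left local maximizer is $\frac12$, where the shift of [1] is $s=-\frac12$. Inequality (4) becomes

$$z_i+10+\tfrac14(2+\sin z_i)+(1+\tfrac14\cos z_i)\,v\le0 .$$

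Thus $|v_2(z_i)|\ge8$, so $q=2$ is admissible and the step is rejected.

Step 3 returns to $T_1=\{-1,2\}$. The only left local maximizer is now $-1$, and $\psi_1(z)=z+8-\sin z$. Since $\psi_1(z_i)>\nu/2$, Step 4 never refines the mesh. For every $\varepsilon$,

$$w_{1,\varepsilon}(z_i)=-\psi_1'(z_i)=-(1-\cos z_i),\qquad\theta_{1,\varepsilon}(z_i)=-\tfrac12(1-\cos z_i)^2<0 .$$

Step 5 is therefore reached after finitely many halvings. It terminates because $\psi_1'(z_i)w_i\le-2\delta e_i$, and it gives

$$q_i=1,\qquad z_{i+1}=z_i-\lambda_i(1-\cos z_i)\in(0,z_i).$$

The sequence is infinite, and its accumulation points lie in $[0,1]$, which is disjoint from $F$. □
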